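# SIGNED ANCHORS: NEAR-OPTIMAL ESTIMATION OF INSTANCE-INDEPENDENT LABEL NOISE FROM A MAXIMUM-ENTROPY DISCRIMINATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How accurately can a noise transition matrix $Q$ be recovered from a test that only recognizes maximum-entropy labels? Earlier work asserted that such a discriminator yields a consistent estimator of $Q$, with no need for an accurate classifier. We determine the minimax rate of this problem up to logarithmic factors. Suppose that the discriminator reads $m$ examples and detects an entropy deficit of $\delta$. From $N\gtrsim m\log m$ noisy examples, we estimate the rows of $Q$ with error
$$\widetilde O\big(\sqrt\delta+\delta^{3/2}m^2/N\big),$$
provided that $\|Q^{-1}\|\lesssim\delta^{-1/2}$, and we prove that both terms are necessary. The estimator is consistent for $N$ well below $\delta m^2$, where it can be impossible to classify appreciably better than chance. It uses *signed anchors*: weightings of the instances under which every class but one cancels. A second estimator has a slower finite-sample guarantee that holds for every $Q$.

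## 1 INTRODUCTION

Loss correction for noisy labels requires the noise transition matrix $Q$ (Natarajan et al., 2013; Patrini et al., 2017). Most estimators of $Q$ first locate instances whose correct class is nearly certain (Patrini et al., 2017; Xia et al., 2019), or neighbors that share a class (Zhu et al., 2021). Recently, de Juan et al. (2026) proved finite-sample bounds for diagonally dominant $Q$ through selective classification. Their bias term is proportional to the impurity of the selected region, so a nearly pure region of each class must still be learned.

Anonymous (n.d.), henceforth [ITF], proposed a different route: insert extra label noise, and ask a discriminator whether the result has maximum entropy. Theorem 2.6 of [ITF] states that this gives a consistent estimator as five parameters tend to infinity. It does not say how much data a discriminator of given quality requires. Nor does it exhibit a regime in which $Q$ can be estimated but a classifier cannot be learned. Kong & Valiant (2018) proved a separation of that kind for noise levels in linear models.

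Tests for random labels can be turned into learners by a hybrid argument and boosting (Vadhan, 2017; Kothari & Livni, 2018). The latter reduction spends $O(m^3/\epsilon^2)$ examples on an $m$-example test, for additional error $\epsilon$. Improving such reductions cannot by itself give our rate, because accurate classification may require order $\delta m^2$ examples. We stop boosting while the predictors are still weak, and then use the discriminator a second time to cancel their impurity.

This paper makes the following contributions.

- We give a black-box estimator with error $\widetilde O(\sqrt\delta+\delta^{3/2}m^2/N)$. It needs no diagonal dominance, and within the permitted range its error does not depend on the conditioning of $Q$ (Theorem 2.2).
- We prove a finite-sample bound, and hence consistency, for arbitrary $Q$ (Theorem 2.3).
- We prove a lower bound that matches Theorem 2.2 up to logarithms, for every number of classes (Theorem 4.1).
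- We show that Theorem 2.2 succeeds at sample sizes where classification and the selection of pure regions both fail (Proposition 4.2).

## 2 PROPOSED FRAMEWORK

### 2.1 Entropy of relabeled datasets

As in [ITF], an instance $X\sim P$ has a correct label $Z=f(X)\in\{1,\dots,k\}$, where $k\ge2$. Given $X$, its observed label $Y$ is drawn from the row $q_Z$ of $Q=[q_{ij}]$. The dataset $\mathcal D$ consists of $N$ independent copies of $(X,Y)$. The model $(P,f,Q)$ is unknown, and $p_i:=\Pr(Z=i)\ge\zeta>0$ for all $i$.

Constants $C,c>0$ depend only on $k$ and $\zeta$. Unmarked norms and inner products are those of $L^2(P)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

A *relabeling* is any conditional law of a new label $Y'\in\{1,\dots,k\}$ given $X$. Its *deficit* is $\log k-H(Y'\mid Z)$.

Renaming the correct classes changes neither the data nor any deficit. We therefore measure error by $d(\hat Q,Q)$, the Hausdorff distance in the supremum norm between the two sets of rows. If the rows of $Q$ are more than $2d(\hat Q,Q)$ apart, some row permutation of $\hat Q$ is entrywise within $d(\hat Q,Q)$ of $Q$. The empirical matrix $Q_{\mathcal D}$ of [ITF] differs from $Q$ by $O_P(N^{-1/2})$.

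### 2.2 Synthesis of relabelings from $\mathcal D$

A *signal* is a function $W(x,y)\in[-1,1]$. To relabel a datapoint $(x,y)$ by $W$, draw $Y'$ from
$$\Big(\tfrac1k+\tfrac{W(x,y)}{2k},\ \tfrac1k-\tfrac{W(x,y)}{2k},\ \tfrac1k,\dots,\tfrac1k\Big).$$
Put $\kappa(W)^2=\sum_ip_i\,\mathbb E[W\mid Z=i]^2$. Since $(1+a)\log(1+a)+(1-a)\log(1-a)\ge a^2$, this relabeling has deficit at least $\kappa(W)^2/(4k)$. Its deficit is zero when $\kappa(W)=0$.

Our signals depend on the instance, unlike the $\alpha$-increments of [ITF]. An $\alpha$-increment with $\alpha\in[0,\frac{k-1}k)^k$ multiplies $Q$ by
$$\operatorname{diag}(t)+(\mathbf 1-t)\mathbf 1^\top/k,\qquad t_i=1-\tfrac{k\alpha_i}{k-1}\in(0,1].$$
This matrix is invertible. Equating the product with the uniform matrix, which is the population form of Algorithm 1 of [ITF], thus forces all rows of the solution to coincide. We use neither that algorithm nor its analysis.

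### 2.3 Underlying intuition: signed anchors

Call $\omega(x)\in[-1,1]$ a *signed anchor of strength $\gamma$* for class $i$ if
$$\mathbb E[\omega(X)\mathbf 1\{Z=l\}]=\gamma\,\mathbf 1\{l=i\}\quad\text{for all }l.$$
Such a function need not vanish on the other classes. It only has to average to zero on them. For any $\omega$ and any candidate row $u$, instance independence gives
$$\mathbb E\big[\omega(X)(\mathbf 1\{Y=j\}-u_j)\mid Z=l\big]=\mathbb E[\omega\mid Z=l]\,(q_{lj}-u_j).\tag{1}$$
A signed anchor paired with its own row therefore produces maximum entropy. Conversely, if $\mathbb E\omega\gtrsim\gamma$ and the deficits are below $\delta$ for all $j$, then $u$ is within $O(\sqrt\delta/\gamma)$ of a true row.

We construct signed anchors of strength about $\min\{1,N/(\delta m^2)\}$. This may tend to zero, but it only needs to dominate $\sqrt\delta$. Cancellation by signed weights is familiar from unbiased losses (Natarajan et al., 2013), and inverting a test in this way resembles the method of Anderson & Rubin (1949).

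### 2.4 Discriminators and estimators for $Q$

**Definition 2.1.** A randomized test $\Phi$ is an *$(m,\delta)$-discriminator* for $(P,f)$ if, given $m$ independent examples $(X,Y')$ from any relabeling, it accepts

1. with probability at least $2/3$ when the deficit is zero, and
2. with probability at most $1/3$ when the deficit is at least $\delta$.

These are sampling versions of the two properties used in Theorem B.14 of [ITF], the precise form of its main theorem. The first corresponds to its sufficiency assumption (Definition B.4), and the second to the consequence it draws from separability (Lemma B.5).

We assume $0<\delta\le1$ and $m\ge\max\{2,1/\delta\}$; a test can always ignore extra examples. Let $F(W)$ be the acceptance probability under the signal $W$, and put $\varepsilon=2\sqrt{k\delta}$. By Section 2.2,
$$\kappa(W)=0\ \Rightarrow\ F(W)\ge\tfrac23,\qquad\qquad \kappa(W)\ge\varepsilon\ \Rightarrow\ F(W)\le\tfrac13.\tag{2}$$

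For a failure probability $\beta\in(0,\frac12)$ and a large constant $C_1$, set
$$\rho=\frac{4\varepsilon}{\sqrt\zeta},\qquad R=\Big\lceil C_1\log\frac m\beta\Big\rceil,\qquad T=\Big\lfloor\min\Big\{\frac N{4mR},\,576\varepsilon^2m\Big\}\Big\rfloor,\qquad \gamma=\frac T{576m\rho^2}.$$

**Algorithm 1** (estimation by signed anchors)

1. Reserve $R$ training blocks of $2mT$ datapoints and $R$ test blocks of $m$ datapoints, all disjoint. Let $\mathcal V$ be a grid forming a $\gamma\rho$-net of $[-\frac12,\frac12]^k$ in the supremum norm.
2. For each $v\in\mathcal V$ and each training block, start from $g_0=0$. For $t=0,\dots,T-1$:
   - Compute the function $h_t$ of Lemma A.2 for the signal $v_y-g_t(x)$, using the next $2m$ points of the block.
   - Let $g_{t+1}$ be $g_t+h_t/(24m)$, clipped to $[-\rho,\rho]$.
   - Add $g_{t+1}/\rho$ to a dictionary $\mathcal H$.
3. Let $\Omega$ consist of the convex combinations of $k+1$ members of $\mathcal H$ whose weights are multiples of $1/(100(k+1)m)$.
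4. Consider each probability vector $u$ whose entries are multiples of $1/(100m)$. Put it in a list $\mathcal L$ if some $\omega\in\Omega$ passes both checks:
   - The mean of $\omega$ over the test blocks is at least $\gamma/2$.
   - For every $j$, $\Phi$ accepts at least half of the test blocks relabeled by $\omega(x)(\mathbf 1\{y=j\}-u_j)$.
5. Return $k$ rows from $\mathcal L$, each chosen farthest from those already chosen (Gonzalez, 1985). Repetitions are allowed. If $\mathcal L$ is empty, return any stochastic matrix.

**Theorem 2.2.** *Let $\Phi$ be an $(m,\delta)$-discriminator, and suppose $\|Q^{-1}\|_\infty\le\frac1{16}\sqrt{\zeta/(k\delta)}$. If $N\ge Cm\log(m/\beta)$, then with probability at least $1-\beta$ the output of Algorithm 1 satisfies*
$$d(\hat Q,Q)\le C\Big(\sqrt\delta+\frac{\delta^{3/2}m^2\log(m/\beta)}N\Big).$$
*For fixed $k$ and $\zeta$, the running time and the number of calls to $\Phi$ are polynomial in $N$.*

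Every nonsingular $Q$ meets the hypothesis once $\delta$ is small. The next result also covers singular matrices.

**Theorem 2.3.** *There is a polynomial-time estimator that, given an $(m,\delta)$-discriminator, satisfies*
$$d(\hat Q,Q)\le C\beta^{-1}\big(\sqrt\delta+(m^2/N)^{1/4}\big)$$
*with probability at least $1-\beta$, for every $Q$.*

**Corollary 2.4.** *Suppose that an $(m,\delta_m)$-discriminator is available for every large $m$.*

1. *If $\delta_m\to0$, every $Q$ can be estimated consistently in $d$.*
2. *If $\delta_m=D/m$ with $D\ge1$, and $Q$ is nonsingular, then error $CD\sqrt{\log N/N}$ is attained with probability at least $1-1/N$ for all large $N$.*

*Proof.* For (1), use Theorem 2.3 with $m=\lfloor N^{1/3}\rfloor$, letting $\beta\to0$ slowly. For (2), use Theorem 2.2 with $\beta=1/N$ and $m=\lfloor cN/(D\log N)\rfloor$. □

## 3 REALIZATION OF FRAMEWORK USING COLLISION-BASED DISCRIMINATORS

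A discriminator can exist even when no individual instance can be classified. Put $\eta=\sqrt\delta/(17k^4)$ and $\sigma_j(y)=\mathbf 1\{y=j\}-1/k$.

**Lemma 3.1.** *Suppose that $m\ge\eta^{-2}$, that all $p_i\ge1/(2k)$, and that classes $3,\dots,k$ are known single points. Let $t_1$ be a function with $\mathbb E|t_1(X)-\tau\mathbf 1\{Z=1\}|\le\eta$ for some $\tau\ge1/(2k)$. Suppose that, under every relabeling, statistics $S_{1j}$ estimate $\mathbb E[t_1(X)\sigma_j(Y')]$ without bias and with variance at most $\eta^2$.*

*Let $S_{2j}$ be the sample mean of $\mathbf 1\{Z\le2\}\sigma_j(Y')$, and for $i\ge3$ let $S_{ij}$ be that of $\mathbf 1\{Z=i\}\sigma_j(Y')$. Then the test that accepts when $\max_{i,j}|S_{ij}|\le3k\eta$ is an $(m,\delta)$-discriminator.*

In our main example, classes 1 and 2 both live on $[0,1]$. Class 2 is diffuse, while class 1 consists of many small atoms at unknown locations. For a scale $a>0$, take $t_1(x)=P(\{x\})/a$ on $[0,1]$ and $t_1=0$ elsewhere. The statistic
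$$S_{1j}=\frac1{am(m-1)}\sum_{l\ne l'}\sigma_j(Y'_l)\,\mathbf 1\{X_l=X_{l'}\in[0,1]\}$$
is unbiased and requires no knowledge of $P$. The variance formula for U-statistics of order two gives
$$\operatorname{Var}S_{1j}\le\frac4{ma^2}\sum_{x\in[0,1]}P(\{x\})^3+\frac4{m^2a^2}\sum_{x\in[0,1]}P(\{x\})^2.\tag{3}$$

## 4 OPTIMALITY AND COMPARISON WITH CLASSIFICATION

The following bounds hold for procedures that know $\Phi$ completely and have unlimited computation.

**Theorem 4.1.** *Let $k\ge2$, $\zeta=1/(2k)$ and $N\ge m\ge C/\delta$. There are an instance space and a test $\Phi$ with the following property. For every estimator, there is a model with $\|Q^{-1}\|_\infty\le3$, for which $\Phi$ is an $(m,\delta)$-discriminator, such that with probability at least $1/3$,*
$$d(\hat Q,Q)\ge c\min\Big\{1,\ \sqrt\delta+\frac{\delta^{3/2}m^2}{N\log N}\Big\}.$$

**Proposition 4.2.** *Let $k=2$ and $m\ge C/\delta$, and fix any $Q$. There is a random pair $(P,f)$ with balanced classes, for which one fixed test is almost surely an $(m,\delta)$-discriminator, such that every set $A$ computed from $\mathcal D$ satisfies*
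$$\mathbb E\,P(A\cap\{f=1\})\ge\Big(1-\frac{CN}{\delta m^2}\Big)\,\mathbb E\,P(A\cap\{f=2\}).$$
*In particular, every learned classifier has expected accuracy at most $\frac12+CN/(\delta m^2)$.*

For example, take $\delta=m^{-4/5}$ and $N=Cm\log m$. Theorem 2.2 gives error $O(m^{-1/5})$ for every admissible model. Yet on the models of Proposition 4.2, no classifier has expected accuracy above $\frac12+O(m^{-1/5}\log m)$. Any region selected for class 2 carries, in expectation, nearly as much of class 1. A bound proportional to the impurity of a selected region does not vanish there.

## 5 CONCLUDING REMARKS

The thesis of [ITF], that estimating the noise does not require accurate classification, holds in a precise form. In the worst case, and once $N\gtrsim m\log m$, estimation becomes possible at about $\delta^{3/2}m^2$ examples, whereas classification needs order $\delta m^2$.

Our bounds on the second term differ by two logarithmic factors, and we do not determine the optimal dependence on $N$ for singular $Q$. The exponent in the running time of Algorithm 1 grows with $k$. As in [ITF], the discriminator and the deterministic correct labels are assumptions; de Juan et al. (2026) need neither. We make no claim that the LID-based discriminators of [ITF] satisfy Definition 2.1.

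## REFERENCES

T. W. Anderson and H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.*, 1949.

Anonymous. An information-theoretic framework for learning models of instance-independent label noise. Manuscript, n.d.

X. de Juan, S. Mazuelas, Y. Zhu, and C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.

T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.

P. Gopalan, L. Hu, M. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

A. Kalai and V. Kanade. Potential-based agnostic boosting. *NeurIPS*, 2009.

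W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

P. Kothari and R. Livni. Agnostic learning by refuting. *ITCS*, 2018. arXiv:1709.03871.

N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

S. Vadhan. On learning vs. refutation. *COLT*, 2017.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

X. Xia, T. Liu, N. Wang, B. Han, C. Gong, G. Niu, and M. Sugiyama. Are anchor points really indispensable in label-noise learning? *NeurIPS*, 2019.

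Z. Zhu, Y. Song, and Y. Liu. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.

## APPENDIX

- Section A proves Theorem 2.2.
- Section B proves Theorem 2.3.
- Section C proves the results of Sections 3 and 4.

## A PROOF OF THE MAIN UPPER BOUND

### A.1 From a discriminator to a weak predictor

**Lemma A.1.** *Let $z_1,\dots,z_{2m}$ be i.i.d. Let $\xi(z_1,\dots,z_m)$ be square integrable and symmetric in its first $m-1$ arguments, with $\mathbb E[\xi\mid z_1,\dots,z_{m-1}]=0$. Let $U$ be the average of $\xi$ over all ordered $m$-tuples of distinct indices from $\{1,\dots,2m\}$. Then $\mathbb EU^2\le\mathbb E\xi^2/(2m)$.*

*Proof.* In the orthogonal decomposition of $\xi$ (Hoeffding, 1948), only index sets containing $m$ occur. The $\binom{m-1}{j-1}$ such sets of size $j$ share a kernel $\xi_j$, so $\mathbb E\xi^2=\sum_j\binom{m-1}{j-1}\mathbb E\xi_j^2$.

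The order-$j$ part of $U$ is $\binom{m-1}{j-1}$ times the average of $\binom{2m}j$ orthogonal copies of the symmetrization of $\xi_j$. Its second moment is at most $\binom{m-1}{j-1}^2\binom{2m}j^{-1}\mathbb E\xi_j^2$. Different orders are orthogonal, and
$$\binom{m-1}{j-1}\Big/\binom{2m}j=\frac jm\binom mj\Big/\binom{2m}j\le\frac{j2^{-j}}m\le\frac1{2m}.\qquad\square$$

The next lemma is a smoothed form of the hybrid argument of Vadhan (2017) and Kothari & Livni (2018). Its third conclusion is what makes a short run of boosting reliable.

**Lemma A.2.** *Let $W$ be a signal and $r(x)=\mathbb E[W\mid X=x]$. From $2m$ fresh datapoints one can construct a function $h$, evaluable with $2m^2$ calls to $\Phi$, such that*
$$\mathbb E\langle h,r\rangle=F(0)-F(W),\qquad\mathbb E\|h\|^2\le m,\qquad\mathbb E\langle h,r\rangle^2\le2.$$

*Proof.* Shuffle the input of $\Phi$, so that its acceptance probability $\phi\in[0,1]$ is a symmetric function of the $m$ examples. Fix datapoints $z_i=(x_i,y_i)$ for $i\le m$, and relabel them independently by $tW$, where $t\in[0,1]$. Let $G_t$ be the resulting mean of $\phi$, and define
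$$D_t(z_{-i};x_i)=\mathbb E[\phi\mid Y_i'=2]-\mathbb E[\phi\mid Y_i'=1],\qquad K=\frac m{2k}\int_0^1D_t\,dt.$$
By the product rule, $-\frac{d}{dt}G_t=\frac1{2k}\sum_iW(z_i)D_t(z_{-i};x_i)$. Hence
$$\frac1m\sum_{i=1}^mW(z_i)K(z_{-i};x_i)=G_0-G_1\in[-1,1].\tag{4}$$

The centered variables $\mathbb E[\phi\mid Y'_i]$ are projections of $\phi$ onto orthogonal subspaces. Their variances therefore sum to at most $\operatorname{Var}\phi\le1/4$. Labels 1 and 2 each have probability at least $1/(2k)$, so the $i$-th variance is at least $D_t(z_{-i};x_i)^2/(4k)$. Thus $\sum_iD_t(z_{-i};x_i)^2\le k$. For i.i.d. datapoints, exchangeability and Jensen's inequality give $\mathbb EK^2\le m/(4k)\le m/8$.

Let $\bar h(x)$ be the average of $K(\cdot\,;x)$ over all $(m-1)$-subsets of the $2m$ datapoints. Then $\mathbb E\|\bar h\|^2\le m/8$, and (4) gives $\mathbb E\langle\bar h,r\rangle=F(0)-F(W)$. Apply Lemma A.1 to
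$$\xi=W(z_m)K(z_{-m};x_m)-\langle K(z_{-m};\cdot),r\rangle.$$
It yields $\mathbb EU^2\le1/16$. By (4), $|U+\langle\bar h,r\rangle|\le1$, so $\mathbb E\langle\bar h,r\rangle^2\le25/16$.

Finally, make $m^2$ independent draws of the subset, of a uniform $t$, of the new labels and of the coins of $\Phi$, and freeze them. Let $h(x)$ be the average over these draws of
$$\tfrac m{2k}\big[\Phi(\dots,(x,2))-\Phi(\dots,(x,1))\big].$$
Given the datapoints, $h(x)$ has mean $\bar h(x)$ and variance at most $1/16$. Since $\|r\|\le1$, each of the two second moments grows by at most $1/16$. □

### A.2 Construction of signed anchors

Assume the hypotheses of Theorem 2.2. They give $\rho\|Q^{-1}\|_\infty\le1/2$, hence $\rho\le1/2$, so the signals in step 2 lie in $[-1,1]$. They also give $T\ge288$. By definition, $\gamma\le\zeta/16$.

We identify $s\in\mathbb R^k$ with the function $x\mapsto s_{f(x)}$. Step 2 is boosting by relabeling (Kalai & Kanade, 2009; Feldman, 2010), stopped early.

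**Lemma A.3.** *Let $v\in\mathcal V$ be such that $s=Qv$ satisfies $\rho/2\le\|s\|_\infty\le\rho$. On each training block, with probability at least $1/2$, some iterate has $\langle g_t,s\rangle\ge T/(288m)=2\gamma\rho^2$.*

*Proof.* The signal $W_t=v_y-g_t(x)$ has conditional mean $r_t=s-g_t$. Put $A_t=\langle h_t,r_t\rangle$, and let $\bar A_t$ be its conditional mean given the past. By Lemma A.2, the martingale sum $\sum_{t<T}(A_t-\bar A_t)$ has variance at most $2T$. Chebyshev's and Markov's inequalities show that, with probability at least $1-72/T-1/4\ge1/2$,
$$\sum_{t<T}(A_t-\bar A_t)\ge-T/6\qquad\text{and}\qquad\sum_{t<T}\|h_t\|^2\le4mT.$$
Work on this event. Note that $\|s\|\ge\sqrt\zeta\rho/2=2\varepsilon$. If some iterate has $\langle g_t,s\rangle\ge\|s\|^2/2$, we are done, because $2\varepsilon^2\ge T/(288m)$.

Otherwise $\kappa(W_t)\ge\langle r_t,s\rangle/\|s\|\ge\varepsilon$ for every $t$, so $\bar A_t\ge1/3$ by (2). Clipping does not increase the distance to $s$. With $\lambda=1/(24m)$, we get
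$$\|s-g_T\|^2\le\|s\|^2-2\lambda\cdot\frac T6+4\lambda^2mT=\|s\|^2-\frac T{144m}.$$
Expanding the left side gives $\langle g_T,s\rangle\ge T/(288m)$. □

**Lemma A.4.** *With probability at least $1-|\mathcal V|2^{-R}$, every class has a signed anchor of strength $\gamma$ that is a convex combination of $k+1$ members of $\mathcal H$.*

*Proof.* With the stated probability, every $v$ covered by Lemma A.3 succeeds on some block. Write $\mu(\omega)=(\mathbb E[\omega\mathbf 1\{Z=i\}])_{i\le k}$, so that $\|\mu(\omega)\|_1\le1$ on $\mathcal H$.

Let $\|\theta\|_\infty=1$. The vector $\frac34\rho Q^{-1}\theta$ lies in $[-\frac12,\frac12]^k$. Since $\|Q\|_\infty=1$, its nearest grid point $v$ satisfies $\|Qv/\rho-\frac34\theta\|_\infty\le\gamma\le\frac14$. Lemma A.3 thus covers $v$, and some $\omega\in\mathcal H$ has $\mu(\omega)\cdot Qv/\rho\ge2\gamma$. It follows that $\mu(\omega)\cdot\theta\ge\gamma$.

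As $\theta$ was arbitrary, the separating hyperplane theorem shows that the convex hull of $\mu(\mathcal H)$ contains the $\ell_1$-ball of radius $\gamma$. In particular, it contains $\gamma$ times each coordinate vector. Carathéodory's theorem finishes the proof. □

### A.3 Proof of Theorem 2.2

We show that $d(\hat Q,Q)\le3\rho/\gamma$. This suffices, since
$$\rho/\gamma=576m\rho^3/T\le C\big(\sqrt\delta+\delta^{3/2}m^2R/N\big).$$
We may assume $\gamma\ge\varepsilon$, as the claim is otherwise trivial.

*The good event.* Since $\gamma\ge c/m$ and $\rho\ge c/\sqrt m$, we have $|\mathcal V|\le(Cm)^{2k}$. Also $T\le Cm$. Step 4 therefore examines at most $(CmR)^C$ triples $(\omega,u,j)$, with $C$ independent of $C_1$. This also proves the claim about running time.

Condition on the training stage. By Hoeffding's inequality, each acceptance frequency is within $1/10$ of its mean, except with probability $2e^{-R/50}$. Each sample mean of an $\omega$ is within $1/(2\sqrt m)\le\gamma/4$ of $\mathbb E\omega$, except with probability $2e^{-R/8}$. For large $C_1$, all these estimates and the conclusion of Lemma A.4 hold together with probability at least $1-\beta$.

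*Every row is near $\mathcal L$.* Let $\omega^*$ be the signed anchor for class $i$. By (1), each signal $\omega^*(x)(\mathbf 1\{y=j\}-q_{ij})$ has $\kappa=0$, so $F\ge2/3$. Round $\omega^*$ to $\omega\in\Omega$ and $q_i$ to a grid vector $u$, each with supremum error at most $1/(100m)$. This changes the law of a relabeled block by at most $1/200$ in total variation. All $k$ acceptance frequencies then exceed $1/2$. The sample mean of $\omega$ is at least $\gamma-1/(100m)-\gamma/4\ge\gamma/2$. Hence $u\in\mathcal L$.

*Every member of $\mathcal L$ is near a row.* Let $\omega$ witness $u\in\mathcal L$. Then $\mathbb E\omega\ge\gamma/4$, so $\mathbb E[\omega\mid Z=i]\ge\gamma/4$ for some $i$. Each of the $k$ tested signals has $F\ge2/5$, and so $\kappa<\varepsilon$ by (2). Now (1) gives
$$\sqrt\zeta\,(\gamma/4)\,|q_{ij}-u_j|\le\varepsilon\quad\text{for all }j,$$
that is, $\|u-q_i\|_\infty\le\rho/\gamma$.

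*Selection.* The list is thus within Hausdorff distance $e=\rho/\gamma$ of the rows. Suppose some member of $\mathcal L$ were farther than $2e$ from all $k$ selected points. By the selection rule, these $k+1$ points would be pairwise more than $2e$ apart. This is impossible, because two of them lie within $e$ of the same row. Therefore $d(\hat Q,Q)\le3e$. □

## B PROOF OF THEOREM 2.3

Here boosting runs to completion and is combined with calibration, an idea of Gopalan et al. (2023). We may assume that the claimed bound is less than 1, so that $N\ge12m^2$. Put $T=\lfloor N/(12m)\rfloor$.

Fix a label $j$ and let $s(x)=q_{f(x),j}$. For a function $g$ with values in $[0,1]$, write
$$W=\mathbf 1\{y=j\}-g(x),\qquad r=s-g,\qquad\Delta=F(0)-F(W),\qquad\psi_\theta=\operatorname{sgn}(g-\theta),$$
with $\operatorname{sgn}0=0$. Pointwise,
$$|r|\le\sum_{i=1}^kr\,\big(\operatorname{sgn}(s-q_{ij})-\operatorname{sgn}(g-q_{ij})\big),$$
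because every term is nonnegative and the term $i=f(x)$ equals $|r|$. The first sign is a function of $Z$, and (2) gives $\kappa(W)\le\varepsilon+9\Delta^2$. Hence
$$\|r\|_{L^1(P)}\le k\big(\varepsilon+9\Delta^2+\sup_\theta|\langle r,\psi_\theta\rangle|\big).\tag{5}$$

Starting from $g=0$, perform $T$ rounds. Each round computes the following from disjoint fresh data, at most $6m$ points in all:

- the function $h$ of Lemma A.2;
- an unbiased estimate $\hat\Delta\in[-1,1]$ of $\Delta$, from two runs of $\Phi$;
- a function $\psi$ maximizing the absolute sample mean of $W\psi_\theta$ over $\theta$, on $m$ points;
- the value $\hat b=W(X,Y)\psi(X)$ at one further point.

The standard uniform deviation bound for threshold functions gives $\sup_\theta|\langle r,\psi_\theta\rangle|\le\mathbb E|\langle r,\psi\rangle|+C/\sqrt m$, conditionally on the past. The direction $V=\hat\Delta h+\hat b\psi$ satisfies
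$$\mathbb E\langle V,r\rangle=\Delta^2+\mathbb E\langle r,\psi\rangle^2,\qquad\mathbb E\|V\|^2\le4m.$$

Replace $g$ by $g+V/\sqrt{mT}$, clipped to $[0,1]$. Telescoping $\|r\|^2$ shows that, at a uniformly random round,
$$\mathbb E[\Delta^2+\langle r,\psi\rangle^2]\le\tfrac52\sqrt{m/T}.$$
Keep the iterate of that round. Doing this for each $j$ on the same half of $\mathcal D$, and using (5), we obtain a vector function $\mathbf g$ with
$$\mathbb E\|\mathbf g(X)-q_Z\|_\infty\le e_0:=C\big(\sqrt\delta+(m^2/N)^{1/4}\big).$$

Let $\vartheta=16e_0/(\zeta\beta)$, and call $x$ *bad* if $\|\mathbf g(x)-q_{f(x)}\|_\infty>\vartheta$. By Markov's inequality, the bad set has mass at most $\zeta/8$ with probability at least $1-\beta/2$. In the unused half of $\mathcal D$, bad instances then have frequency at most $\zeta/4$, and the other instances of each class have frequency at least $3\zeta/4$. By Chebyshev's inequality, this fails with probability at most $C/N\le\beta/2$.

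List each value $\mathbf g(X_l)$ in that half that has at least a $\zeta/2$ fraction of the values within distance $2\vartheta$. Every instance that is not bad is listed, and every listed value is within $3\vartheta$ of a row. Move the listed values to nearest probability vectors, which at most doubles the Hausdorff distance, and apply step 5 of Algorithm 1. As in Section A.3, $d(\hat Q,Q)\le18\vartheta$. □

## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Lemma 3.1

All $k^2$ statistics have variance at most $\eta^2$. Put $u_{ij}=\mathbb E[\mathbf 1\{Z=i\}\sigma_j(Y')]$.

If the deficit is zero, then all $u_{ij}=0$ and all $|\mathbb ES_{ij}|\le\eta$. Chebyshev's inequality bounds the rejection probability by $k^2/(2k)^2=1/4$.

Conversely, suppose that the acceptance probability exceeds $1/3$. Chebyshev's inequality forces $|\mathbb ES_{ij}|\le3k\eta+2\eta\le4k\eta$ for all $i,j$. Thus $|u_{1j}|\le10k^2\eta$, and then all $|u_{ij}|\le12k^2\eta$. Bounding relative entropy by the $\chi^2$-divergence, the deficit is at most
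$$k\sum_{i,j}u_{ij}^2/p_i\le288k^8\eta^2<\delta.\qquad\square$$

### C.2 Proof of Proposition 4.2

Let $B=\lfloor\eta^2m^2/2\rfloor$. Class 1 consists of $B$ atoms of mass $1/(2B)$ at independent uniform points of $[0,1]$. Class 2 carries half of Lebesgue measure. With $a=1/B$ we have $t_1=\frac12\mathbf 1\{Z=1\}$, and (3) is at most $1/(2m)+B/m^2\le\eta^2$. So Lemma 3.1 applies.

Condition on the data, on the learner's coins, and on which atoms were sampled. At least $B-N$ atoms remain uniformly distributed. The conditional mean of $P(A\cap\{f=1\})$ is therefore at least
$$(1-N/B)\operatorname{Leb}(A)/2=(1-N/B)\,P(A\cap\{f=2\}).$$
A classifier that predicts 2 exactly on $A$ has accuracy $\frac12+P(A\cap\{f=2\})-P(A\cap\{f=1\})$, which gives the last claim. □

### C.3 Matching moments with a small perturbation

We use moment matching and Poisson sampling, as in lower bounds for support size (Raskhodnikova et al., 2009; Wu & Yang, 2019). Here the perturbation that matches the moments must also be small enough to preserve the discriminator. Let $\mathsf d_x$ denote a unit point mass.

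**Lemma C.1.** *Let $L\ge2$, $M\ge20$ and $0<w\le1/100$. There are nonnegative measures $\chi_0,\chi_1$, finitely supported in $[M,ML^2]$, such that*
$$\lambda_0=\mathsf d_1+\chi_0\qquad\text{and}\qquad\lambda_1=\mathsf d_{1+w}+\chi_1$$
*have equal moments of orders $0,\dots,L-1$. Each $\chi_\iota$ has mass at most $72w/M$ and first moment at most $34wL$.*

*Proof.* Let $\ell_j$ be the Lagrange polynomials for the nodes $x_j=1+j^2$, $0\le j<L$. We have $\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<4$ and, for $j\ge1$,
$$\prod_{1\le i<L,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,((L-1)!)^2}{(L-1-j)!\,(L-1+j)!}\le2.$$
These give $|\ell_j(0)|\le8/x_j$ for every $j$. Since $\sum_i1/x_i<2.1$, for $t\in[0,\frac12]$ we get
$$|\ell_j'(t)|\le|\ell_j(0)|\sum_i2/x_i\le34/x_j.$$

Put $c_j=\ell_j(1/M)-\ell_j((1+w)/M)$, so that $|c_j|\le34w/(Mx_j)$. Interpolation gives $p(1)-p(1+w)=\sum_jc_j\,p(Mx_j)$ for every polynomial $p$ of degree less than $L$. Take $\chi_1$ and $\chi_0$ to be the positive and negative parts of $\sum_jc_j\mathsf d_{Mx_j}$. □

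### C.4 Proof of Theorem 4.1

Assume $m\ge2000/\eta^2$. In both constructions below, classes $3,\dots,k$ are known single points with noiseless labels. Classes 1 and 2 receive only the labels 1 and 2, with $q_{11}=3/4$ and $|q_{21}-1/4|\le0.01$. Hence $\|Q^{-1}\|_\infty\le3$. It suffices to prove each term of the bound separately.

**The term $\sqrt\delta$.** Give mass $1/k$ to a point $\star$ of class 1, to each of the classes $3,\dots,k$, and to a set of $J$ equally likely points.

- Under hypothesis 0, all $J$ points are in class 2, and $q_{21}=1/4+\eta/2$.
- Under hypothesis 1, each of them independently belongs to class 1 with probability $\eta$, and $q_{21}=1/4$.

The two laws of $\mathcal D$ agree unless one of the $J$ points is sampled twice. Their total variation distance thus tends to zero as $J\to\infty$. With probability tending to one, Lemma 3.1 applies with $t_1=\mathbf 1\{x=\star\}$, $\tau=1$ and sample means $S_{1j}$. The two matrices are at distance $\eta/2$. So for large $J$, no estimator has error below $\eta/4$ with probability at least $2/3$ on all these models.

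**The second term.** Set
$$n=100N,\quad L=\lceil\log_2N\rceil+9,\quad a=\frac8{\eta^2m^2},\quad M=\frac1{11naL},\quad w=\min\Big\{\frac1{100},\frac{\eta M}{7200}\Big\}.$$
Then $M\asymp\delta m^2/(N\log N)$. If $M<20$, the first term already gives the theorem. Assume $M\ge20$. We prove a lower bound of $w/6$.

*The models.* Under hypothesis $\iota\in\{0,1\}$, build a random measure $\nu$ as follows. For each $x$ in the support of $\lambda_\iota$, place an independent Poisson number of atoms, with mean $\lambda_\iota(\{x\})/(ax^2)$, at uniform points of $[0,1]$. Each of these atoms has mass $ax$ and belongs to class 1. Call it *heavy* if $x\ge M$, and *light* otherwise.

The expected atomic mass is $\alpha_\iota=\int x^{-1}d\lambda_\iota$. Class 2 carries $2-\alpha_\iota$ times Lebesgue measure, and each further class has mass 1. Let $P=\nu/|\nu|$, where $|\nu|$ is the total mass, and choose
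$$q_{21}=\frac34-\frac1{2(2-\alpha_\iota)},\qquad\text{so that}\qquad\tfrac34\alpha_\iota+q_{21}(2-\alpha_\iota)=1.\tag{6}$$
Lemma C.1 gives $\alpha_\iota\in[0.99,1.01]$ and $\alpha_0-\alpha_1\ge\frac w{1+w}-\frac{72w}{M^2}\ge0.8w$. The two matrices are therefore at distance at least $w/3$.

*One discriminator serves both hypotheses.* The light mass has mean in $[0.99,1]$ and variance $a<10^{-5}$. By Chebyshev's and Markov's inequalities, with probability at least $0.97$ it lies in $[0.94,1.05]$ and
$$\frac1a\sum_{z\text{ heavy}}\nu(\{z\})^2\le\frac{7200w}M\le\eta,\qquad\frac1{a^2}\sum_{z\in[0,1]}\nu(\{z\})^3\le100(2+34wL).$$
On this event the heavy mass is at most $\eta$. Hence $|\nu|\in[k-0.1,k+0.1]$, and all $p_i\ge1/(2k)$.

The function $t_1$ of Section 3 equals $\tau=(1+\iota w)/|\nu|\ge1/(2k)$ on light atoms and exceeds $\tau$ on heavy ones. The first inequality above thus gives $\mathbb E|t_1-\tau\mathbf 1\{Z=1\}|\le\eta$, and in particular $\mathbb Et_1\le1$. Since $N\ge m$, we also have $wL\le\eta ML/7200\le10^{-7}\eta^3m$. So (3) gives
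$$\operatorname{Var}S_{1j}\le\frac{400(2+34wL)}m+\frac4{m^2a}\le\eta^2.$$
By Lemma 3.1, the collision test is an $(m,\delta)$-discriminator on this event. The test does not depend on $\iota$ or on $\nu$.

*The hypotheses are indistinguishable.* Observe a labeled Poisson process with instance intensity $n\nu$, and put $b=na$. Average over $\nu$. For $s\ge2$, the number of points of $[0,1]$ seen exactly $s$ times is Poisson with mean
$$\mu_{\iota,s}=nb\int e^{-bx}\frac{(bx)^{s-2}}{s!}\,d\lambda_\iota(x).$$
By (6), the numbers of points seen exactly once with label 1 and with label 2 are Poisson with means
$$n-\tfrac34\sum_{s\ge2}s\mu_{\iota,s}\qquad\text{and}\qquad n-\tfrac14\sum_{s\ge2}s\mu_{\iota,s}.$$
All these counts are independent, by Poisson thinning. Given the counts, the remaining observations have the same law under both hypotheses: locations are uniform, repeated points have labels drawn from $q_1$, and classes $3,\dots,k$ are unchanged.

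The total variation distance is therefore at most $\sum_{s\ge2}(s+1)|\mu_{0,s}-\mu_{1,s}|$. Use $(s+1)/s!\le\frac32/(s-2)!$ and expand the exponential. The moments of order less than $L$ cancel, which leaves at most
$$\frac32nb\sum_{t\ge L}\frac{(2b)^t}{t!}\Big|\int x^t\,d(\lambda_0-\lambda_1)\Big|\le3nb\sum_{t\ge L}\frac{(2bML^2)^t}{t!}\le6nb\,2^{-L}<0.01.$$
Here we used $2bML^2=2L/11$, $t!\ge(t/e)^t$ and $b\le1/220$.

*Conclusion.* Suppose an estimator had error below $w/6$ with probability at least $2/3$ on every admissible model. On the event above, the Poisson sample contains at least $N$ points with probability at least $0.98$. In that case, $N$ of them chosen at random form an i.i.d. dataset. Run the estimator on them and choose the nearer of the two matrices.

This test errs with probability at most $1/3+0.05$ under each hypothesis. But the total variation bound forces the two error probabilities to sum to at least $0.99$, a contradiction. □
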